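\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\NBS}{\texttt{NBS}}
\newcommand{\RBS}{\texttt{RBS}}
\newcommand{\RBSK}{\ensuremath{\texttt{RBS}_K}}
\newcommand{\RBSQ}{\ensuremath{\texttt{RBS}_{\mathrm{sq}}}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\GMX}{G_{\mathit{MX}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\Closed}{\mathit{Closed}}
\newcommand{\start}{\mathit{start}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\lb}{\mathit{lb}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Randomized Bidirectional Search with Consistent Heuristics:\\
Fewer than 2VC Necessary Expansions in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

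\begin{document}
\maketitle

\begin{abstract}
With consistent heuristics, the states expanded by an admissible front-to-end bidirectional search cover the edges of the must-expand graph. The algorithm \NBS\ completes such a cover within $2\VC$ expansions, where $\VC$ is the size of a minimum vertex cover, and no deterministic algorithm has a better factor. This paper determines what randomization gains. We group states into buckets, which for positive edge costs are the sets of states with equal $g$- and $f$-values. Given a number $K$ such that some minimum cover lies within the first $K$ buckets of each direction, our algorithm completes a cover in at most $(2-\frac1{K+1})\VC$ expansions in expectation. This factor is exactly optimal for every $K$. A second algorithm takes no parameter and achieves $(2-\frac1{20(k+1)})\VC$ in expectation on every consistent instance, where $k$ is the number of buckets in a minimum cover. Both algorithms always return optimal solutions. Finally, on directed state spaces no admissible randomized algorithm achieves a constant factor below two, even with an additive term that depends arbitrarily on the optimal solution cost.
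\end{abstract}

\section{Introduction}

The efficiency of a heuristic search algorithm can be judged by comparing its node expansions, instance by instance, with those that no admissible algorithm can avoid. In unidirectional search with a consistent heuristic, A* meets this standard up to tie-breaking~\cite{DP}. In front-to-end bidirectional search, the unavoidable work is described by pairs of states, one of which has to be expanded~\cite{Eckerle}. Chen, Holte, Zilles and Sturtevant~\cite{NBS} viewed these pairs as the edges of a graph with minimum vertex cover size $\VC$. Their algorithm \NBS\ covers all the pairs within $2\VC$ expansions, and they showed that the factor two is optimal. Their lower bound, however, concerns deterministic algorithms and uses instances with $\VC=1$.

In this paper we improve the $2\VC$ guarantee by choosing the search direction at random. The setting is that of~\cite{NBS}. Algorithms must be correct for all admissible heuristics, are evaluated on consistent ones, and are charged for the expansions made until all the pairs are covered. Randomness affects only the number of expansions, never the cost of the solution.

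Our algorithms expand whole \emph{buckets} of states with equal $g$- and $f$-values. The first, \RBSK, is given a number $K$ such that some minimum cover lies within the first $K$ buckets of each direction. Any upper bound on the number of buckets per direction with $f$-value below the optimal solution cost $C^*$ will do. Its expected count is at most
\[
\Bigl(2-\frac{1}{K+1}\Bigr)\VC ,
\]
and no admissible randomized algorithm has a smaller factor on these instances (Theorems~\ref{thm:price} and~\ref{thm:lower}). The optimal factors are thus $\frac32,\frac53,\frac74,\ldots$, while the optimal deterministic factor is $2$ for every $K$.

The second algorithm, \RBSQ, uses no more information than \NBS. On every consistent instance its expected count is at most $(2-\frac1{20(k+1)})\VC$, where $k$ is the number of buckets in a minimum cover (Theorem~\ref{thm:square}). The order $1/k$ of this saving is optimal. When a constant fraction of the cover lies in a constant number of buckets, the factor is bounded away from two.

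In the worst case the saving shrinks as the search gets deeper, and we prove that this is unavoidable even when $\VC$ is enormous compared with $C^*$. On directed state spaces, no admissible randomized algorithm guarantees $(2-\varepsilon)\VC+\varphi(C^*)$ for any $\varepsilon>0$ and any function $\varphi$ (Theorem~\ref{thm:wide}).

\section{Related Work}

Bidirectional heuristic search goes back to Pohl~\cite{Pohl}. The closest work to ours is that of Chen et al.~\cite{NBS}, whose lower bound on path pairs, stopping rule and open list we reuse. Shaham et al.~\cite{Shaham} showed that minimum covers are given by thresholds on $g$, and that a parameterized algorithm attains $\VC$ when told the best meeting point for the instance. Our parameter $K$ is only an upper bound and does not identify that point. DVCBS~\cite{DVCBS} works with clusters of nodes of equal $g$-value and outperforms \NBS\ in experiments, but has no worst-case guarantee. For search without heuristics, Haeupler et al.~\cite{Haeupler} and Bertram et al.~\cite{Bertram} study optimality against randomized competitors, counting edge accesses up to constant factors. To our knowledge, $2\VC$ has remained the best guarantee for algorithms that are not told where to meet.

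Two classical 2-approximations for weighted vertex cover underlie our direction rules. Bar-Yehuda and Even~\cite{BE} reduce the weights of both ends of an uncovered edge until one reaches zero. We run this procedure on weights multiplied by negatively correlated random factors. Pitt~\cite{Pitt} picks an end with probability inversely proportional to its weight. We apply this rule to increments of squared expansion counts. The savings come from these two modifications. When the edges of a general bipartite graph arrive online, the factor two is optimal even with randomization~\cite{TZ}, but must-expand graphs are too special for that result to apply directly. Our first lower bound is an averaging argument of the kind used for hybrid algorithms~\cite{Kao} and expanding search games~\cite{ADL}.

\section{Terminology and Notation}

We follow~\cite{Eckerle,NBS}. A problem instance has a finite directed graph with non-negative edge costs, distinct states $\start$ and $\goal$, and non-negative heuristics $h_F$ and $h_B$. Distances are written $d(u,v)$, and $C^*=d(\start,\goal)$. The set $I_{AD}$ contains the instances in which $C^*<\infty$, $h_F(u)\le d(u,\goal)$ and $h_B(u)\le d(\start,u)$ for all $u$. Its subset $I_{CON}$ also requires $h_F(u)\le d(u,v)+h_F(v)$ and $h_B(v)\le d(u,v)+h_B(u)$ for all $u,v$.

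The letter $D$ stands for a direction, $F$ or $B$. For a state $u$ let $g_F(u)=d(\start,u)$, $g_B(u)=d(u,\goal)$ and $f_D(u)=g_D(u)+h_D(u)$. Forward paths begin at $\start$. Backward paths begin at $\goal$ and follow edges in reverse. These two states are the \emph{roots}. A path $U$ in direction $D$ that ends in $u$ has a cost $c(U)$ and a value $f_D(U)=c(U)+h_D(u)$. It is \emph{optimal} if $c(U)=g_D(u)$. In $I_{CON}$, neither $g_D$ nor $f_D$ decreases along an optimal path. For a forward path $U$ and a backward path $V$, let
\[
\lb(U,V)=\max\{f_F(U),\,f_B(V),\,c(U)+c(V)\}.
\]

\emph{Expanding} a path generates its one-edge extensions in its own direction, and counts as an expansion of its last state in that direction. A DXBB algorithm is a deterministic algorithm that starts with the two one-state paths at the roots and expands only paths it has generated. It sees only the state names, costs and heuristic values of generated paths. It is \emph{admissible} if it returns an optimal solution on all of $I_{AD}$. An \emph{admissible randomized algorithm} is a probability distribution over admissible DXBB algorithms.

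\section{Buckets and Conditions for Node Expansion}

\begin{definition}[\cite{NBS}]
The must-expand graph $\GMX(I)$ of $I\in I_{CON}$ has vertices $u_F$ and $u_B$ for each state $u$. Its edges are the pairs $(u_F,v_B)$ with
$\max\{f_F(u),f_B(v),g_F(u)+g_B(v)\}<C^*$.
A \emph{cover} is a vertex cover of this graph, and $\VC(I)$ is the minimum size of a cover.
\end{definition}

\begin{theorem}[\cite{Eckerle,NBS}]\label{thm:known}
On every $I\in I_{CON}$, the states that an admissible DXBB algorithm expands in the two directions form a cover.
\end{theorem}

Let $\#A(I)$ be the number of expansions that $A$ has made when the expanded states first form a cover. These are its \emph{necessary expansions}. The main theorem of~\cite{NBS} is that $\#\NBS(I)\le2\VC(I)$. As there, later expansions, which concern pairs with $\lb=C^*$, are not counted.

For the rest of this section fix $I\in I_{CON}$. To handle zero-cost edges we need a third value besides $g$ and $f$. Let $z_D(u)$ be the minimum, over optimal paths to $u$ in direction $D$, of the number of earlier states on the path with the same $g_D$- and $f_D$-values as $u$. If all edge costs are positive, then $z_D$ is identically zero.

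\begin{definition}
A \emph{bucket} in direction $D$ is a maximal non-empty set of states with the same finite triple $(f_D,g_D,z_D)$. The buckets of each direction have \emph{ranks} $1,2,\ldots$ in the lexicographic order of these triples. The class $\mathcal I_K$ consists of the instances in $I_{CON}$ that have a minimum cover contained in the buckets of rank at most $K$.
\end{definition}

In particular, $\mathcal I_K$ contains every consistent instance with at most $K$ buckets of $f$-value below $C^*$ in each direction.

We write $S_F$ and $S_B$ for the two sides of a cover $S$. A cover is \emph{minimal} if no proper subset is a cover. The next lemma is the threshold structure found by Shaham et al.~\cite{Shaham}.

\begin{lemma}\label{lem:threshold}
Let $S$ be a minimal cover and $u\in S_D$. Then $f_D(u)<C^*$, and $S_D$ contains every $u'$ with $f_D(u')<C^*$ and $g_D(u')\le g_D(u)$. In particular, $S$ is a union of buckets.
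\end{lemma}

\begin{proof}
By minimality $u$ has a neighbor outside $S$, so $f_D(u)<C^*$. That neighbor is also adjacent to $u'$, so $u'\in S_D$.
\end{proof}

\section{\RBS: A Randomized Front-to-End Bidirectional Search Algorithm}

Algorithm~\ref{alg:rbs} shows Randomized Bucket Search (\RBS). Each pass through its loop that does not return is a \emph{round}. In a round, each direction \emph{offers} a set $Q_D$ of open paths with a common \emph{key} $(c,f_D)$, and a direction rule picks the set to expand. Both sets are non-empty, and every pair in $Q_F\times Q_B$ has $\lb\le L$. The solution path is stored together with its cost $C$.

\begin{algorithm}[t]
\caption{\RBS}\label{alg:rbs}
\begin{algorithmic}[1]
\State $C\gets\infty$; $L\gets0$; $\Open_F\gets\{(\start)\}$; $\Open_B\gets\{(\goal)\}$; $\Closed_F,\Closed_B\gets\emptyset$
\While{$\Open_F\ne\emptyset$ and $\Open_B\ne\emptyset$}
 \State $L\gets\max\bigl(L,\ \min\{\lb(U,V):U\in\Open_F,\ V\in\Open_B\}\bigr)$\label{line:L}
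 \State \textbf{if} $L\ge C$ \textbf{then return} $C$
 \State for each $D$, let $Q_D$ be the paths of lexicographically least key in $\{U\in\Open_D:f_D(U)\le L\}$\label{line:Q}
 \State choose $D$ by the direction rule
 \For{each $U\in Q_D$}
  \State move $U$ to $\Closed_D$ and expand it
  \For{each generated path $W$, with last state $u$}
   \If{$\Open_D\cup\Closed_D$ has no path to $u$ of cost at most $c(W)$}
    \State delete any path to $u$ from $\Open_D\cup\Closed_D$, and add $W$ to $\Open_D$
    \State if the other direction has an open or closed path $Y$ to $u$, set $C\gets\min(C,c(W)+c(Y))$
   \EndIf
  \EndFor
 \EndFor
\EndWhile
\State \Return $C$
\end{algorithmic}
\end{algorithm}

\RBSK\ uses the \emph{price rule} of Algorithm~\ref{alg:price}. Before the search it draws independent uniform points $\xi^F$ and $\xi^B$ from the simplex
\[
\Sigma_K=\{\xi\in\mathbb R^K:\ \xi_1,\ldots,\xi_K\ge0,\ \ \xi_1+\dots+\xi_K\le1\}.
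\]
Such a point is given by the first $K$ of the $K+1$ gaps into which $K$ independent uniform numbers cut $[0,1]$. We put $\xi^D_j=\infty$ for $j>K$. The $j$th distinct set offered in direction $D$ has \emph{index} $j$, and its \emph{price} is its size times $\xi^D_j$. The two offered sets pay off their prices at the same rate, and the first to finish is expanded.

\begin{algorithm}[t]
\caption{The price rule. Initially $j_F=j_B=0$ and no balances are recorded.}\label{alg:price}
\begin{algorithmic}[1]
\For{each direction $D$ in which the key of $Q_D$ has no recorded balance}
 \State $j_D\gets j_D+1$; record the balance $|Q_D|\,\xi^D_{j_D}$ for that key
\EndFor
\State let $D$ be the direction whose offer has the smaller balance $p$, breaking ties forward
\State if $p<\infty$, subtract $p$ from the balances of both offers
\State erase the record of $Q_D$ and \Return $D$
\end{algorithmic}
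\end{algorithm}

The next three lemmas hold for every direction rule and every outcome of the random choices. The first is the standard correctness argument for bidirectional search.

\begin{lemma}\label{lem:admissible}
\RBS\ returns $C^*$ on every instance in $I_{AD}$.
\end{lemma}

\begin{proof}
A stored path never repeats a state and is stored only once, so the search terminates. An optimal stored path is never replaced. Hence, between rounds:
\begin{quote}
$(*)$ On any optimal path from a root, the first state that is not closed with an optimal path, if there is one, is open with an optimal path.
\end{quote}
Suppose $C>C^*$, and let $u_0,\ldots,u_n$ be an optimal solution. No $u_i$ has optimal paths stored in both directions, since storing the second would have set $C=C^*$. Applying $(*)$ from both ends therefore gives $i<j$, an open optimal forward path to $u_i$, and an open optimal backward path to $u_j$. By admissibility this pair has $\lb\le C^*$. Since $C$ never increases, such a pair existed in all earlier rounds too. Thus both open lists are non-empty and $L\le C^*<C$, so the search does not stop.
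\end{proof}

\begin{lemma}\label{lem:bucket}
Let $I\in I_{CON}$. In every round, $Q_D$ consists of optimal paths to exactly the states of one bucket. Among the unexpanded buckets with $f_D\le L$, it is the one with lexicographically least $(g_D,f_D,z_D)$.
\end{lemma}

\begin{proof}
Assume the claim for earlier rounds, and drop the subscript $D$. The expanded states then form a union of buckets and were expanded through optimal paths, so none of them is open. Among buckets with equal $g$ and $f$, those with smaller $z$ were expanded first. Let $b$ be the bucket in the statement, which exists because $Q\neq\emptyset$.

A non-root state $u\in b$ has a predecessor on an optimal path attaining $z(u)$. This predecessor has $f\le L$ and a smaller triple $(g,f,z)$, so it has been expanded. Hence all states of $b$ are open with optimal paths.

Conversely, take $U\in Q$ with last state $u$. Its key is lexicographically at most $(g(b),f(b))$, and componentwise at least $(g(u),f(u))$. By the choice of $b$, the three pairs are equal and $z(u)\ge z(b)$. In particular $U$ is optimal. If $u$ is the root, or its predecessor on $U$ has a different pair $(g,f)$, then $z(u)=0$. Otherwise that predecessor, being expanded, has $z<z(b)$, and so $z(u)\le z(b)$. In both cases $u\in b$.
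\end{proof}

From now on we identify $Q_D$ with its bucket. Call a round \emph{necessary} if $L<C^*$. These rounds come first. Let $N_D$ be the number of expansions they make in direction $D$.

\begin{lemma}\label{lem:rounds}
Let $I\in I_{CON}$ and let $S$ be a minimal cover.
\begin{enumerate}
\item[(a)] $\#\RBS(I)\le N_F+N_B$.
\item[(b)] In a necessary round, at least one of the offered buckets lies in $S$.
\item[(c)] If a necessary round offers a bucket outside $S$ in direction $D$, then every state of $S_D$ with $f_D\le L$ has already been expanded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) While some edge $(u_F,v_B)$ is uncovered, apply $(*)$ to optimal paths to $u$ and $v$. By consistency, this gives an open pair with $\lb<C^*$. So the search continues with necessary rounds until every edge is covered.

(b) Any two states from the two offered buckets are adjacent in $\GMX(I)$, and $S$ is a union of buckets.

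(c) By Lemma~\ref{lem:bucket}, an unexpanded state of $S_D$ with $f_D\le L$ would have a $g_D$-value at least that of $Q_D$. Lemma~\ref{lem:threshold} would then put $Q_D$ in $S$.
\end{proof}

\section{Bounded Suboptimality in Expected State Expansions}

We first bound the expansions of \RBSK, and then show that the bound cannot be improved.

\begin{theorem}\label{thm:price}
Let $K\ge1$ and $I\in I_{CON}$, and let $S$ be a minimal cover whose buckets have rank at most $K$. Then \RBSK\ satisfies
\[
\E N_F\le|S_F|+\frac{K}{K+1}|S_B|,\qquad
\E N_B\le|S_B|+\frac{K}{K+1}|S_F|.
\]
In particular, $\E\,\#\RBSK(I)\le\bigl(2-\frac1{K+1}\bigr)\VC(I)$ for every $I\in\mathcal I_K$.
\end{theorem}

\begin{proof}
We consider only necessary rounds. Let $P$ be the sum of the amounts $p$ over these rounds. Let $\E'$ denote expectation in a modified experiment, in which $\xi^F$ is uniform on the face $\xi_1+\dots+\xi_K=1$ of $\Sigma_K$, while $\xi^B$ is independent and still uniform on $\Sigma_K$. We bound $\E'P$, and then show that $\E N_F\le K\,\E'P$.

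\emph{Step 1: buckets of $S$ have finite prices.}
Suppose $b\subseteq S_D$ is offered, and let $b'$ be a bucket offered earlier in direction $D$. If $b'\subseteq S_D$, it has rank at most $K$. Otherwise, Lemma~\ref{lem:rounds}(c) applied to the earlier round gives $f_D(b')\le L<f_D(b)$, so $b'$ has a smaller rank than $b$. Thus $b$ and all buckets offered before it have rank at most $K$, and the index of $b$ is at most $K$. This holds for all $\xi^F,\xi^B$. By Lemma~\ref{lem:rounds}(b), $p$ is always finite, so no bucket of index above $K$ is expanded.

\emph{Step 2: the total payment.}
Each round subtracts $p$ from the balance of a bucket of $S$, and balances stay non-negative. Hence $P$ is at most the sum of the prices of the offered buckets of $S$.

Fix a bucket $b\subseteq S_D$, and let $A_j$ be the event that it receives index $j$. This event depends only on $\xi^D_1,\ldots,\xi^D_{j-1}$ and the vector of the other direction. Exchanging $\xi^D_j$ and $\xi^D_K$ preserves both $A_j$ and the distribution. The events $A_j$ are disjoint, so $b$ contributes to the expected sum of prices
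\[
|b|\sum_{j=1}^K\E'\bigl[\xi^D_j\mathbf 1_{A_j}\bigr]
=|b|\sum_{j=1}^K\E'\bigl[\xi^D_K\mathbf 1_{A_j}\bigr]
\le|b|\,\E'\xi^D_K .
\]
Since $\E'\xi^F_K=1/K$ and $\E'\xi^B_K=1/(K+1)$,
\begin{equation}\label{eq:payment}
\E'P\le\frac{|S_F|}{K}+\frac{|S_B|}{K+1}.
\end{equation}

\emph{Step 3: from payments to expansions.}
For $j\le K$, let $p_j$ be the total subtracted from the balance of the forward bucket of index $j$. Let $e_j$ be its size if it is expanded, and $0$ otherwise. Both are $0$ if there is no such bucket. Then $\sum_jp_j\le P$, and $N_F=\sum_je_j$ by Step~1.

Fix $j$, the vector $\xi^B$, and all coordinates of $\xi^F$ except $t=\xi^F_j$. Then $t$ ranges over $[0,t^*]$, where $t^*=1-\sum_{i\ne j}\xi^F_i$. We claim that
\begin{equation}\label{eq:line}
\int_0^{t^*}e_j(t)\,dt\le p_j(t^*).
\end{equation}
Whether a forward bucket of index $j$ exists, and which bucket it is, does not depend on $t$. Assume it exists and has size $a$. Suppose the run with value $t$ expands it, in a round before which the bucket has paid $q$. The run with value $t^*$ makes the same choices and payments before that round, because raising a balance does not change a comparison in which the other offer was chosen. In that round the backward balance is at least $at-q$, and so is the forward balance $at^*-q$. The run with $t^*$ therefore pays at least $at-q$ more, which gives $p_j(t^*)\ge at$. So $e_j(t)$ is at most $a$ and vanishes for $t>p_j(t^*)/a$. This proves~\eqref{eq:line}.

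The uniform distribution on $\Sigma_K$ has density $K!$. In the modified experiment, the coordinates other than the $j$th have density $(K-1)!$ on $\Sigma_{K-1}$, and the $j$th equals $t^*$. Integrating~\eqref{eq:line} over those coordinates (there are none if $K=1$) and over $\xi^B$ gives $\E e_j\le K\,\E'p_j$. Summing over $j$ gives $\E N_F\le K\,\E'P$.

Together with~\eqref{eq:payment} this is the first inequality of the theorem. The second is proved in the same way with the directions exchanged. For the last statement, take $S$ to be a minimum cover, add the two inequalities, and use Lemma~\ref{lem:rounds}(a).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $A$ be an admissible randomized algorithm and $K\ge1$. There is an instance $I\in\mathcal I_K$ with zero heuristics, positive integer costs, $C^*=4K$ and $1\le\VC(I)\le K$ such that
$\E\,\#A(I)\ge\bigl(2-\frac1{K+1}\bigr)\VC(I)$.
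\end{theorem}

\begin{proof}
The reference instance $I_0$ has two disjoint chains of unit-cost edges,
\[
\start=u_1\to u_2\to\dots\to u_{2K},\qquad v_{2K}\to\dots\to v_2\to v_1=\goal,
\]
and an edge of cost $4K$ from $\start$ to $\goal$. For $1\le x\le K$, obtain $I^F_x$ by deleting $u_{x+1},\ldots,u_{2K}$, and $I^B_x$ by deleting $v_{x+1},\ldots,v_{2K}$. In all these instances the edges of $\GMX$ form a complete bipartite graph between the two chains. A cover must therefore contain a whole chain. So $\VC(I^D_x)=x$ and $I^D_x\in\mathcal I_x$.

Fix the random choices of $A$ and consider its run on $I_0$. Let $\beta^F_x$ be the number of $y\le K$ for which $v_y$ is expanded backward before $u_x$ is expanded forward. An expansion that never happens counts as last. Define $\beta^B_y$ symmetrically. By Theorem~\ref{thm:known} the run finishes a chain, so each pair $(x,y)$ is counted exactly once:
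\[
\sum_x\beta^F_x+\sum_y\beta^B_y=K^2.
\]

On $I^F_x$ the run is the same as on $I_0$ until $u_x$ is expanded. If it first obtains a cover by finishing the forward chain, it has made at least $x+\beta^F_x$ expansions. If it does so by finishing the backward chain, it has made at least $2K\ge x+\beta^F_x$. The same holds for $I^B_x$. Hence
\begin{equation}\label{eq:sum}
\sum_{D,x}\#A(I^D_x)\ge K(K+1)+K^2=\Bigl(2-\frac1{K+1}\Bigr)\sum_{D,x}\VC(I^D_x).
\end{equation}
After taking expectations, one of the $2K$ instances satisfies the claim.
\end{proof}

\begin{corollary}\label{cor:exact}
For every $K\ge1$, the smallest $\rho$ for which some admissible randomized algorithm satisfies $\E\,\#A(I)\le\rho\,\VC(I)$ on all of $\mathcal I_K$ is exactly $2-\frac1{K+1}$.
\end{corollary}

Inequality~\eqref{eq:sum} also shows that both randomness and the parameter are needed for this. With $K=1$, it forces a deterministic algorithm to make two expansions on an instance of $\mathcal I_1$ with $\VC=1$, which is the lower bound of~\cite{NBS}. With $K=2$, it shows that no single algorithm has factor $\frac32$ on $\mathcal I_1$ and factor $\frac53$ on $\mathcal I_2$, since $2(\frac32+\frac{10}3)<10$.

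\section{Bounded Suboptimality without a Parameter}

\RBSQ\ is Algorithm~\ref{alg:rbs} with the following \emph{square rule}. Let $n_D$ be the number of expansions made so far in direction $D$, and let
\[
\Delta_D=(n_D+|Q_D|)^2-n_D^2 .
\]
Go forward with probability $\Delta_B/(\Delta_F+\Delta_B)$, and backward otherwise.

Given the past, both $n_F^2$ and $n_B^2$ grow in expectation by $\Delta_F\Delta_B/(\Delta_F+\Delta_B)$. So $n_F^2-n_B^2$ is a martingale. The number of rounds on a given instance is bounded, and thus $\E n_F^2=\E n_B^2$ at every stopping time.

\begin{lemma}\label{lem:moment}
Let $I\in I_{CON}$ and let $S$ be a minimal cover. Let $\hat N_D$ be $N_D$ plus the number of states of $S_D$ that the necessary rounds of \RBSQ\ leave unexpanded. Then $\E\hat N_D^2\le|S|^2$ in both directions.
\end{lemma}

\begin{proof}
Let $\ell_1<\dots<\ell_q$ be the $f$-values that occur in $S$, and let $\ell_{q+1}=C^*$. Phase $j$ consists of the rounds, possibly none, with $\ell_j\le L<\ell_{j+1}$. By Lemma~\ref{lem:rounds}(b), every necessary round belongs to a phase. The end of a phase is a stopping time. The states of $S$ with $f$-value $\ell_j$ become \emph{due} when phase $j$ begins, and they cannot be expanded earlier. Let $\hat n_D$ be $n_D$ plus the number of due, unexpanded states of $S_D$, and put
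\[
\Psi=\hat n_F^2+\hat n_B^2-n_B^2 .
\]
Since $\hat n_D\ge n_D$ and $\E n_F^2=\E n_B^2$, at the end of each phase we have
\begin{equation}\label{eq:dominate}
\E\hat n_F^2\le\E\Psi\qquad\text{and}\qquad\E\hat n_B^2\le\E\Psi .
\end{equation}

Consider a round. Expanding a bucket of $S$ changes neither $\hat n_F$ nor $\hat n_B$. If $Q_D$ is outside $S$, then $\hat n_D=n_D$ before and after the round, by Lemma~\ref{lem:rounds}(c). So $\Psi$ rises by $\Delta_F$ when a forward bucket outside $S$ is expanded, falls by $\Delta_B$ when a backward bucket of $S$ is expanded, and is otherwise unchanged. If $Q_F$ is outside $S$, then $Q_B$ is in $S$, and the rise and the fall cancel in expectation. Hence $\E\Psi$ does not increase during a phase.

Let $w_j$ be the number of states that have become due by phase $j$, with $w_0=0$. We show by induction that $\E\Psi\le w_j^2$ at the end of phase $j$. Initially $\Psi=0$. Suppose $a$ forward and $b$ backward states become due in phase $j+1$. This raises $\Psi$ by $2a\hat n_F+2b\hat n_B+a^2+b^2$. Just before that, $\E\hat n_D\le w_j$ by~\eqref{eq:dominate} and the Cauchy--Schwarz inequality. So afterwards
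\[
\E\Psi\le w_j^2+2(a+b)w_j+a^2+b^2\le w_{j+1}^2 .
\]
The lemma follows from~\eqref{eq:dominate} at the end of phase $q$.
\end{proof}

The lemma already gives $\E[N_F+N_B]\le2|S|$. Equality would require both counts to equal $|S|$ with certainty. The next proof shows that a martingale with large jumps cannot be so concentrated.

\begin{theorem}\label{thm:square}
Let $I\in I_{CON}$ and let $S$ be a minimum cover.
\begin{enumerate}
\item[(a)] If $S$ consists of $k$ buckets, then $\E\,\#\RBSQ(I)\le\bigl(2-\frac1{20(k+1)}\bigr)\VC(I)$.
\item[(b)] If some $k\ge1$ buckets of $S$ together contain $\gamma|S|$ states, then $\E\,\#\RBSQ(I)\le\bigl(2-\frac{\gamma^4}{124k}\bigr)\VC(I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=|S|$. We may assume $w>0$. Let $T$ be the number of necessary rounds. For $t\le T$, let $x_t$ and $y_t$ be the values of $n_F/w$ and $n_B/w$ after $t$ rounds. Define
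\[
Z_t=x_t^2-y_t^2,\qquad M_t=\tfrac12(x_t^2+y_t^2),\qquad
\sigma=x_T+y_T-2,\qquad\delta=x_T-y_T .
\]
By Lemma~\ref{lem:rounds}(a), it suffices to bound the saving $s=-\E\sigma$ from below. Lemma~\ref{lem:moment} gives
\[
\E[\sigma^2+\delta^2]=2\,\E\bigl[x_T^2+y_T^2-2(x_T+y_T)+2\bigr]\le4s .
\]
Let $\psi(z)=z^2$ for $|z|\le2$, and $\psi(z)=4|z|-4$ otherwise. This function is convex, differentiable, $4$-Lipschitz and at most $z^2$. Since $Z_T=2\delta+\delta\sigma$,
\[
\psi(Z_T)+\sigma^2\le4\delta^2+4|\delta\sigma|+\sigma^2=(2|\delta|+|\sigma|)^2\le5(\delta^2+\sigma^2).
\]
Therefore
\begin{equation}\label{eq:upperpsi}
\E\psi(Z_T)+\E\sigma^2\le20s .
\end{equation}

Fix $\lambda\in(0,1]$, and call a necessary round \emph{calm} if $|Z|\le2-\lambda$ when it begins. If a round changes $Z$ from $z$ to $z+\eta$, then $\psi(z+\eta)-\psi(z)-\psi'(z)\eta$ is non-negative. In a calm round this quantity equals $\eta^2$ for $|\eta|\le\lambda$, so by convexity it is at least $2\lambda|\eta|-\lambda^2$ for all $\eta$. Let $J$ be the sum of $|\eta|$ over the calm rounds that expand one of the $k$ buckets in the statement. There are at most $k$ such rounds, and the terms $\psi'(z)\eta$ have conditional mean zero. Summing over the necessary rounds gives
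\begin{equation}\label{eq:lowerpsi}
\E\psi(Z_T)\ge2\lambda\,\E J-k\lambda^2 .
\end{equation}

(a) Let $\tau$ be the first $t$ with $M_t\ge1-\lambda/2$ or $t=T$. Because $|Z_t|\le2M_t$, the first $\tau$ rounds are calm. Each of them offers a bucket of $S$, so its conditional expected contribution to $J$ is at least $\Delta_F\Delta_B/((\Delta_F+\Delta_B)w^2)$. This is also the conditional expected increase of $M$. Thus $\E J\ge\E M_\tau$.

Since $M_T\ge1+\sigma$, we have $M_\tau\ge\min(1-\lambda/2,\,1+\sigma)$, and hence $2\lambda M_\tau\ge2\lambda-\lambda^2-\sigma^2$. Now~\eqref{eq:upperpsi} and~\eqref{eq:lowerpsi} give
\[
20s\ge2\lambda-(k+1)\lambda^2 .
\]
Choosing $\lambda=1/(k+1)$ proves (a).

(b) Let $uw$ be the number of states in the $k$ buckets that the necessary rounds leave unexpanded. Lemma~\ref{lem:moment} gives $\E[\hat N_F+\hat N_B]\le2w$, so $\E u\le s$. If some round is not calm, the non-negative submartingale $\psi(Z_t)$ exceeds $1$. By Doob's maximal inequality and~\eqref{eq:upperpsi}, this has probability at most $20s$.

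Suppose all necessary rounds are calm, and they expand $\alpha w$ forward and $\beta w$ backward states of the $k$ buckets. Since $(n+a)^2-n^2$ increases with $n$,
\[
J\ge\alpha^2+\beta^2\ge\tfrac12(\gamma-u)^2\ge\tfrac12\gamma^2-\gamma u .
\]
Thus $\E J\ge\frac12\gamma^2(1-20s)-\gamma s\ge\frac12\gamma^2-11s$. With $\lambda=\gamma^2/(2k)\le\frac12$, inequalities~\eqref{eq:upperpsi} and~\eqref{eq:lowerpsi} give $20s\ge\gamma^4/(4k)-11s$. This proves (b).
\end{proof}

The minimum covers in Theorem~\ref{thm:lower} have at most $K$ buckets. So the saving in (a) is within a factor of $20$ of the best possible, for all $k\ge1$ at once. Part (b) applies to exponentially growing searches. For example, if the sorted bucket sizes of $S$ grow by a factor of at least $b>1$ at each step, then it applies with $k=1$ and $\gamma\ge1-1/b$.

\begin{corollary}\label{cor:integer}
Let $I\in I_{CON}$ have positive integer edge costs. If the heuristics are integer-valued, then $\E\,\#\RBSQ(I)\le\bigl(2-\frac1{20(C^*+1)^2}\bigr)\VC(I)$. If each heuristic takes at most $m$ values, then $\E\,\#\RBSQ(I)\le\bigl(2-\frac1{40mC^*+20}\bigr)\VC(I)$.
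\end{corollary}

\begin{proof}
The number of buckets with $f<C^*$ in each direction is at most $C^*(C^*+1)/2$ in the first case and at most $mC^*$ in the second.
\end{proof}

For constant $m$, Theorem~\ref{thm:lower} shows that the order $1/C^*$ of this saving is optimal.

\section{A Lower Bound for Large Covers}

In the instances of Theorem~\ref{thm:lower}, $\VC$ is smaller than $C^*$. This leaves room for a constant factor below two when $\VC$ is much larger than $C^*$. Simply widening the chains into layers does not rule this out, since a randomized search finds the exit from a layer after expanding about half of it. We therefore build a state space that keeps leading the search back into the parts it has skipped.

\begin{theorem}\label{thm:wide}
Let $A$ be an admissible randomized algorithm, and let $\ell\ge10$ and $n\ge1$ be integers. There is a directed instance $I$ with zero heuristics, positive integer costs, $C^*=4\ell^2(\ell+1)+1$ and $\VC(I)\ge n$ such that $\E\,\#A(I)\ge(2-9/\ell)\VC(I)$.
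\end{theorem}

\begin{proof}
\emph{The instances.}
Put $r=\ell^2$ and $m=n\ell+1$. The forward gadget has \emph{hubs} $\start=q_1,q_2,\ldots,q_{2r+1}$. For $j\le2r$, \emph{stage} $j$ consists of $q_j$ and $n$ \emph{lanes}, and has $m$ states. A lane is a directed path with positions $0,\ldots,\ell-1$. One lane of stage $j$ is \emph{special}: its last position has an edge to $q_{j+1}$. Each hub $q_i$ has an edge to position $i-j$ of every lane of every stage $j$ with $0\le i-j\le\ell-1$. All these edges cost $1$, so each state of the gadget is within distance $2r(\ell+1)$ of $\start$. Neither the lanes of stage $i$ nor any later hub can be generated before $q_i$ is expanded.

The reference instance $I_0$ consists of this gadget, a disjoint copy with reversed edges and first hub $\goal$, and an edge of cost $4r(\ell+1)+1$ from $\start$ to $\goal$. For $1\le x\le r$, obtain $I^D_x$ by cutting the gadget of direction $D$ down to stages $1,\ldots,x$ and the hub $q_{x+1}$, whose expansion now generates nothing. In all these instances a cover must contain a whole gadget, and $\VC(I^D_x)=xm+1$.

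Name the states of $I_0$ by a uniformly random permutation, keep the same names in each $I^D_x$, and list generated paths in the order of the names of their last states. Fix the random choices of $A$ and consider its run on $I_0$.

\emph{Few states are skipped.}
Fix a forward lane $\pi$ of stage $j\le r$. For $1\le a\le\ell-1$, say that $\pi$ has a \emph{trial} at $q_{j+a}$ if the first expansion of that hub generates position $a$ of $\pi$ for the first time. Let $t_\pi$ be the number of trials. We claim that $\E t_\pi\le2$.

Fix $t\ge1$ and $a$, and consider the namings under which the $t$th trial is at $q_i$, where $i=j+a\le2r$. Exchange, in order, the names of positions $a,\ldots,\ell-1$ of $\pi$ with those of positions $0,\ldots,\ell-1-a$ of the special lane of stage $i$. None of these states is generated before $q_i$ is expanded. So the exchange pairs up the namings under consideration.

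Under two paired namings, $A$ receives identical answers until it expands the last state of one of the two exchanged segments, and $q_{i+1}$ cannot be generated before then. If this expansion never happens, neither run has a further trial of $\pi$. If it does happen, then in one of the two runs the expanded state is the last position of $\pi$. In that run all of the positions $a,\ldots,\ell-1$ have been generated, so $\pi$ has no further trial. Thus $\Pr[t_\pi\ge t+1]\le\frac12\Pr[t_\pi\ge t]$, which proves the claim.

If position $a-1$ of $\pi$ is unexpanded when $q_{j+a}$ is first expanded, then $\pi$ has a trial there. So once $q_{j+\ell-1}$ has been expanded, at most $1+t_\pi$ positions of $\pi$ are unexpanded. It follows that, when a hub $q_{x+1}$ with $x\le r$ is first expanded, the number of unexpanded states in stages $1,\ldots,x$ is at most
\[
R_F=\ell m+\sum_\pi(1+t_\pi).
\]
Here the term $\ell m$ accounts for the latest $\ell$ stages, and the sum runs over the lanes of stages $1,\ldots,r$. We have $\E R_F\le\ell m+3rn\le4\ell m$. Define $R_B$ in the same way.

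\emph{Averaging.}
Let $\beta^F_x$ be the number of $y\in\{1,\ldots,r\}$ for which the backward hub $q_{y+1}$ is expanded before the forward hub $q_{x+1}$, and define $\beta^B_y$ symmetrically. As in Theorem~\ref{thm:lower}, these $2r$ numbers sum to $r^2$. The runs on $I^F_x$ and $I_0$ agree until the forward hub $q_{x+1}$ is expanded. If $A$ first covers $I^F_x$ by finishing the forward gadget, we therefore have
\[
\#A(I^F_x)\ge xm+1+\beta^F_xm-R_B .
\]
This also holds if it finishes the backward gadget first, since that takes $2rm+1$ expansions. The case of $I^B_x$ is symmetric. Let $V=\sum_{D,x}\VC(I^D_x)=r(r+1)m+2r\le r(r+2)m$. Averaging over the namings and the random choices of $A$,
\[
\E\sum_{D,x}\#A(I^D_x)\ \ge\ V+r(r-8\ell)m\ \ge\ \Bigl(2-\frac{8\ell+2}{r+2}\Bigr)V\ \ge\ \Bigl(2-\frac9\ell\Bigr)V .
\]
Hence some $I^D_x$, with some fixed naming, satisfies the theorem.
\end{proof}

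Fixing $\ell>9/\varepsilon$ and letting $n$ grow shows that no guarantee of the form $(2-\varepsilon)\VC+\varphi(C^*)$ is possible.

\section{Efficient Selection of Buckets for Expansion}

The open list of Chen et al.~\cite{NBS} implements lines~\ref{line:L} and~\ref{line:Q} of Algorithm~\ref{alg:rbs} when each entry is a list of paths with a common key. Each direction has a \emph{waiting} queue, ordered by $f$, and a \emph{ready} queue, ordered by key. To prepare a round, move all waiting lists with $f\le L$ to the ready queues. If both ready queues are non-empty and the costs at their fronts sum to at most $L$, those fronts are $Q_F$ and $Q_B$. Otherwise raise $L$ to the least of that sum and the waiting $f$-values, treating missing values as infinite, and repeat.

Each list is moved at most once. The direction rules need only the sizes of the two front lists and either their balances or two counters. Apart from drawing $\xi^F$ and $\xi^B$, the overhead is thus an amortized logarithmic number of operations per generated path, as for \NBS.

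\section{Conclusion}

Randomization improves the $2\VC$ bound on necessary expansions with consistent heuristics. When a minimum cover is known to lie within the first $K$ buckets of each direction, the optimal expected factor is exactly $2-\frac1{K+1}$. Without such knowledge, a saving of the optimal order is still possible. On directed state spaces, no constant factor below two is achievable.

For positive integer costs and arbitrary consistent integer heuristics, our bounds place the best worst-case saving between orders $1/(C^*)^2$ and $1/C^*$, and we leave this gap open. We also leave open whether Theorem~\ref{thm:wide} extends to undirected state spaces, and how the two direction rules perform on benchmarks.

\end{document}
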